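\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\title{A Short Proof that All Collapsing Bandits Are Indexable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Collapsing Bandit is a restless multi-armed bandit whose arms have two hidden states and
reveal their state when played. The main theorem of Mate, Killian, Xu, Perrault and Tambe says
that such a bandit is indexable, for discounted and for average reward, provided that threshold
policies are optimal at every subsidy. We make three contributions. (i) We give a short,
elementary proof that covers both criteria and does not need the threshold hypothesis. The
solutions of the Bellman equation form a one-parameter family, and the subsidy is a continuous
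function of the parameter. Under discounting this function is one-to-one, and therefore monotone.
(ii) The proof gives a closed form for the Whittle index of every arm. (iii) It also shows that
the threshold hypothesis always holds, and tells which type of threshold occurs.
\end{abstract}

\section{Introduction}

\textbf{Motivation.} A health worker who can call only a few patients a day must decide whom to
call. A call reveals whether the patient is taking their medication and makes it more likely that
they will take it tomorrow. Mate et al.~\cite{mate} model this task as a \emph{Collapsing Bandit}
and rank the patients by their Whittle indices. The ranking is justified by \emph{indexability}:
if the worker is paid a subsidy for not calling, then raising the subsidy should never make a call
worthwhile that was not worthwhile before.

Theorem~1 of \cite{mate} establishes indexability when, at each subsidy, some forward or reverse
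threshold policy is optimal. Its proof follows the optimal threshold as the subsidy grows, using
an induction over the belief states together with limit arguments.\footnote{We describe that proof
from the sketch in the arXiv version of \cite{mate}, which omits the appendix. We know of no other
proof of the theorem.}

We go in the opposite direction and solve for the subsidy. Once the value of never acting is
subtracted, the Bellman equation is invariant under scaling. Fixing the threshold then leaves two
linear equations, for the scale and the subsidy. Different thresholds give different subsidies,
simply because a discounted problem has only one value function. Monotonicity follows from
continuity. The argument needs no induction over beliefs, no comparison of policies and no
convexity, and it treats forward and reverse thresholds together. Its only outside ingredients are
the intermediate value theorem and the uniqueness of the solution of a discounted Bellman equation.

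In summary, we obtain (i) a simpler proof of the indexability theorem, with its hypothesis
removed, (ii) a formula for the index, and (iii) the form of the optimal policy for every arm.

\section{Restless Multi-Armed Bandits}

A restless multi-armed bandit has $N$ arms, of which $k$ may be played in each round. Each arm is
a Markov decision process (MDP) with an \emph{active} and a \emph{passive} action, and a
\emph{policy} for the arm assigns an action to each of its states. Whittle's
relaxation~\cite{whittle} drops the budget and pays a subsidy $m\in\mathbb R$ for each passive
action. The arms then decouple, so we study a single arm. Rewards are either discounted by a factor
$\beta\in[0,1)$ or averaged over time. We refer to the second case as $\beta=1$.

\textbf{Related work.} The closest work is \cite{mate}, from which we take the model and the
definitions. We use none of its results in our proofs. Liu and Zhao~\cite{lz} prove indexability
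for two-state arms whose transitions do not depend on the action. They compute the value function
from the time the passive belief takes to cross the threshold, and our Lemma~\ref{lem} is a version
of that calculation. Liu, Weber and Zhao~\cite{lwz} obtain closed-form indices for a class of reset
processes. Starting from a threshold and computing the matching subsidy is also the viewpoint of
Ni\~no-Mora~\cite{nm}. His verification theorem asks for positive marginal work, a monotone and
continuous candidate index, and an integral identity. Ni\~no-Mora and Pellitero
Garc\'ia~\cite{nmp} verify these conditions for an adherence model in which acting resets the
belief to a single value. Here there are two reset values, and monotonicity comes from uniqueness
rather than from a calculation. For more than two hidden states, Krishna, Meshram and Kaza give
sufficient conditions for threshold policies~\cite{kmk} and, with three states, for
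indexability~\cite{mkk}. Those papers and \cite{mate} use Lipschitz bounds on the value function,
as we do. Subtracting the value of never acting is a standard device, an instance of reward
shaping~\cite{ng}.

\section{Collapsing Bandits}

An arm has a hidden state $\omega\in\{0,1\}$, which is also its reward. From state $\omega$ it
moves to state $1$ with probability $p_\omega$ if passive and $a_\omega$ if active (these are
$P^p_{\omega,1}$ and $P^a_{\omega,1}$ in \cite{mate}). The active action reveals $\omega$ before
the move, and the passive action reveals nothing. As in \cite{mate}, we assume
$0<p_\omega<a_\omega<1$, $p_0<p_1$ and $a_0<a_1$. In particular,
\[
\lambda=p_1-p_0\in(0,1),\qquad \mu=a_1-a_0\in(0,1).
\]

\paragraph{Belief-State MDP}
Let $b$ be the probability that the hidden state is $1$. The active action sends $b$ to $a_1$ with
probability $b$, and to $a_0$ otherwise. The passive action sends it to
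\[
\tau(b)=p_0+\lambda b=b^*+\lambda(b-b^*),\qquad\text{where } b^*=\frac{p_0}{1-\lambda}.
\]
The reachable beliefs thus form two chains $a_\omega,\tau(a_\omega),\tau^2(a_\omega),\dots$. Mate
et al.\ list the first $T$ beliefs of each chain, and define their values by an infinite-horizon
Bellman equation \cite[Eq.~2]{mate}. We use that equation on all of $[0,1]$, so our conclusions
hold for whichever set $\mathcal B\subseteq[0,1]$ of beliefs is listed. We write $x^+=\max\{x,0\}$
and
\[
\rho=1-\beta\lambda\in(0,1],\qquad r_\omega=\frac{\beta(a_\omega-p_\omega)}{\rho},
\qquad\text{so that}\quad r_1-r_0=\frac{\beta(\mu-\lambda)}{\rho}.
\]
The number $r_\omega$ is the total reward gained by acting once, in state $\omega$, on an arm that
is otherwise left alone.

\section{Collapsing Bandits: Whittle Indexability and Threshold Policies}

For $\beta\in[0,1]$, the Bellman equation at subsidy $m$ is
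\begin{equation}\label{eq:bellman}
g+V(b)=\max
\begin{cases}
m+b+\beta V(\tau(b)) & \text{passive}\\
b+\beta\bigl(bV(a_1)+(1-b)V(a_0)\bigr) & \text{active.}
\end{cases}
\end{equation}
A \emph{solution} consists of a number $g$ and a continuous function $V$ on $[0,1]$. Adding a
constant to $V$ affects only $g$, so we require $V(b^*)=0$. Let $\Pi^*_m$ be the set of policies
that, for some solution, choose a maximizing action at every belief.

For $\beta<1$, the function $V+g/(1-\beta)$ solves the usual discounted equation, whose only
bounded solution is the optimal value function \cite[Ch.~6]{puterman}. So \eqref{eq:bellman} has
at most one solution, and its maximizing policies are the discounted optimal policies. For
$\beta=1$, \eqref{eq:bellman} is the average reward optimality equation, and we follow the standard
practice of defining optimal actions through it \cite{whittle,ggk}. Appendix~\ref{app:avg} explains
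why this convention is needed, and restates our result in terms of the long-run average itself.

\begin{definition}[Indexability]\label{def:index}
Let $\mathcal B^*(m)$ consist of the beliefs in $\mathcal B$ at which every policy in $\Pi^*_m$ is
passive. The arm is \emph{indexable} if $\mathcal B^*(m)\subseteq\mathcal B^*(m')$ whenever $m<m'$,
and $\mathcal B^*(m)$ goes from $\emptyset$ to $\mathcal B$ as $m$ goes from $-\infty$ to $\infty$.
A bandit is indexable when all its arms are.
\end{definition}

\begin{definition}[Threshold Policies]
A \emph{forward} threshold policy is active exactly on $\{b\le b_{th}\}$, and a \emph{reverse}
threshold policy exactly on $\{b>b_{th}\}$, for some $b_{th}\in\mathbb R$.
\end{definition}

\begin{theorem}\label{thm:main}
Every Collapsing Bandit is indexable, for discounted and for average reward. More precisely, fix an
arm and $\beta\in[0,1]$. Then \eqref{eq:bellman} has a solution for every $m$, and there is a
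bounded function $W$ on $[0,1]$ such that, in every solution, the active action is strictly better
at $b$ if $m<W(b)$ and the passive action is strictly better if $m>W(b)$.
\end{theorem}

\begin{proof}[Proof Sketch]
Subtracting the value of never acting turns \eqref{eq:bellman} into a stopping problem with an
affine payoff. Up to scale, the payoff is described by one number $z$, and acting is strictly
better at $b$ exactly when $z$ exceeds an explicit value $z_b$. Each $z$ gives a solution at exactly
one subsidy $M(z)$, and $M$ is continuous. For $\beta<1$ the subsidy determines the solution, so
$M$ is one-to-one and hence monotone. Monotonicity persists at $\beta=1$ because $M$ is continuous
in $\beta$. The index is $W(b)=M(z_b)$.
\end{proof}

The complete proof is Appendix~\ref{app:proof}. Since we assume nothing about the form of optimal
policies, Theorem~\ref{thm:main} contains Theorem~1 of \cite{mate}.

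\paragraph{Closed-Form Whittle Index}
The function $W$ is the Whittle index. If $r_0=r_1$, it is the constant $r_0$. Otherwise, let
$\varepsilon=\pm1$ be the sign of $r_1-r_0$. Summing the series \eqref{eq:phi} and substituting in
\eqref{eq:M} gives the following recipe.
\begin{enumerate}
\item Set $z=-\max\{\varepsilon(b-b^*),\,\rho\varepsilon(b-b^*)\}$ and
$y_\omega=\varepsilon(a_\omega-b^*)$ for $\omega=0,1$.
\item If $z\le0$, set $F_\omega=(z+y_\omega)^+$. If $z>0$, set
$F_\omega=(\beta\lambda)^ty_\omega-z\sum_{j=0}^{t-1}\beta^j$, where $t\ge0$ is the least integer
with $z+\rho\lambda^ty_\omega\ge0$.
\item Set $G_\omega=z+\varepsilon(\omega-b^*)-\beta F_\omega$. Then
$W(b)=(r_0G_1-r_1G_0)/(G_1-G_0)$.
\end{enumerate}
Algorithm~1 of \cite{mate} is guaranteed to be exact when forward thresholds are optimal and
beliefs are non-increasing along both chains. The recipe above needs neither condition.

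\paragraph{Types of Optimal Policies}
The same proof shows that the hypothesis of \cite[Theorem~1]{mate} is always satisfied.

\begin{theorem}\label{thm:threshold}
For every $\beta\in[0,1]$ and every subsidy, a forward threshold policy is optimal if
$\mu\le\lambda$, and a reverse threshold policy is optimal if $\mu\ge\lambda$.
\end{theorem}

The proof is in Appendix~\ref{app:threshold}. Since $\lambda-\mu=(a_0-p_0)-(a_1-p_1)$, the rule is
to act at low beliefs if acting helps more in state $0$, and at high beliefs if it helps more in
state $1$. The sufficient conditions in Theorems~2 and~3 of \cite{mate} imply $\mu\le\lambda$ and
$\mu\ge\lambda$ respectively. Their Conjecture~1 says that a \emph{dual} threshold policy, which is
passive, then active, then passive as $b$ increases, is never optimal. Appendix~\ref{app:threshold}
confirms this except in the degenerate case $m=r_0=r_1$, where all policies tie.

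\section{Numerical Example}

We check the formula against the method of \cite{mate}. Take $(p_0,p_1)=(0.1,0.6)$,
$(a_0,a_1)=(0.6,0.8)$ and $\beta=1$. Then $b^*=0.2$, $\rho=0.5$, $(r_0,r_1)=(1,0.4)$ and
$\varepsilon=-1$. At $b=0.6$ the recipe gives $z=0.2$, $(F_0,F_1)=(-0.4,-0.5)$ and
$(G_0,G_1)=(0.8,-0.1)$, so $W(0.6)=7/15$. The forward threshold policies with thresholds just above
and just below $0.6$ have average rewards $(54+30m)/85$ and $(17+15m)/30$, by the occupancy
formulas of \cite{mate}. These agree exactly at $m=7/15$.

\section{Conclusion}

Indexability of Collapsing Bandits follows from a scaling symmetry and the uniqueness of the
discounted value function. The argument relies on there being two hidden states and on the reward
being affine in the belief. It does not address larger state spaces or nonlinear rewards.

\appendix

\section{Proof of Indexability}\label{app:proof}

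\paragraph{Step 1: Subtract the value of never acting.}
In \eqref{eq:bellman}, put $V(b)=F(b)+(b-b^*)/\rho$ and $g=\gamma+m+b^*$, and subtract
$m+b^*+(b-b^*)/\rho$ from both sides. Since $1+\beta\lambda/\rho=1/\rho$, the equation becomes
\begin{equation}\label{eq:stop}
\gamma+F(b)=\max\{\beta F(\tau(b)),\ \ell(b)\},\qquad F(b^*)=0,
\end{equation}
where the active branch $\ell$ is the affine function of $b$ with endpoint values
\begin{equation}\label{eq:ends}
\ell(\omega)=r_\omega-m+\beta F(a_\omega),\qquad \omega=0,1.
\end{equation}

We first solve the stopping problem \eqref{eq:stop} for an arbitrary affine $\ell$. Define
\begin{equation}\label{eq:phi}
\phi(y,\theta)=
\begin{cases}
(\theta+y)^+ & \text{if }\theta\le0,\\[2pt]
\sum_{t\ge0}\beta^t\max\{\rho\lambda^ty,\,-\theta\} & \text{if }\theta\ge0.
\end{cases}
\end{equation}
(The first line is the value of acting now or never, and the second of waiting as long as one more
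round of delay pays.) Because $\sum_t\beta^t\rho\lambda^t=1$, the two lines agree at $\theta=0$ and
$\phi$ is $1$-Lipschitz in $y$. The $t$-th term is at most $\lambda^t|y|$ in absolute value, so
$\phi$ is jointly continuous in $y$, $\theta$ and $\beta\in[0,1]$. Also $\phi(0,\theta)=0$, and
$\phi(cy,c\theta)=c\,\phi(y,\theta)$ for $c>0$.

\begin{lemma}\label{lem}
Let $s,\theta\in\mathbb R$ and $\ell(b)=\theta+y$, where $y=s(b-b^*)$. Then $\gamma=\theta^+$,
$F(b)=\phi(y,\theta)$ is the unique continuous solution of \eqref{eq:stop}. The active branch minus
the passive branch has the sign of $\theta+\max\{y,\rho y\}$.
\end{lemma}

\begin{proof}
Taking $b=b^*$ forces $\gamma=\theta^+$. Two continuous solutions therefore satisfy
$|F-F'|(b)\le|F-F'|(\tau(b))$. Iterating and using $\tau^n(b)\to b^*$ gives $F=F'$.

Now take the stated $\gamma$ and $F$, and note that $\tau$ multiplies $y$ by $\lambda$. The left
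side of \eqref{eq:stop} exceeds the passive and active branches by
\[
D_p=\theta^++\phi(y,\theta)-\beta\phi(\lambda y,\theta),\qquad
D_a=\theta^++\phi(y,\theta)-\theta-y.
\]
\begin{itemize}
\item If $\theta\le0$, let $u=\theta+y$. Then $D_a=(-u)^+$. Since $\theta\le\lambda\theta$, we have
$0\le\phi(\lambda y,\theta)\le\lambda u^+$, so $(1-\lambda)u^+\le D_p\le u^+$.
\item If $\theta>0$, let $u=\theta+\rho y$. The two series in $D_p$ cancel except for one term,
leaving $D_p=u^+$. Also $D_a=\sum_t\beta^t(-\theta-\rho\lambda^ty)^+$, which vanishes exactly when
its first term $(-u)^+$ does.
\end{itemize}
In both cases $D_p,D_a\ge0$, with $D_p=0$ exactly when $u\le0$ and $D_a=0$ exactly when $u\ge0$. So
\eqref{eq:stop} holds, and the difference of the branches, $D_p-D_a$, has the sign of $u$. Finally,
$u$ equals $\theta+\max\{y,\rho y\}$ unless $\theta\le0$ and $y<0$, when both are negative, or
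$\theta>0$ and $y>0$, when both are positive.
\end{proof}

\paragraph{Step 2: Solve for the subsidy.}
By Lemma~\ref{lem} and \eqref{eq:ends}, the solutions of \eqref{eq:bellman} at subsidy $m$
correspond one-to-one to the pairs $(s,\theta)$ such that
\begin{equation}\label{eq:G}
G_\omega(s,\theta):=\theta+s(\omega-b^*)-\beta\,\phi\bigl(s(a_\omega-b^*),\theta\bigr)=r_\omega-m,
\qquad\omega=0,1.
\end{equation}
Since $\phi$ is $1$-Lipschitz in $y$ and vanishes at $y=0$, all pairs $(s,\theta)$ satisfy
\begin{equation}\label{eq:bounds}
|G_1-G_0-s|\le\mu|s|,\qquad |G_0-\theta|\le2|s|.
\end{equation}
As $\mu<1$, in any solution $s$ has the sign $\varepsilon$ of $G_1-G_0=r_1-r_0$. If
$\varepsilon=0$, the unique solution is $s=0$, $\theta=r_0-m$, and by Lemma~\ref{lem} we may take
$W\equiv r_0$.

Suppose that $\varepsilon=\pm1$, and write $(s,\theta)=(c\varepsilon,cz)$ with $c>0$. By scaling,
\eqref{eq:G} reads $c\,G_\omega(\varepsilon,z)=r_\omega-m$. For each $z\in\mathbb R$ these are two
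linear equations in $c$ and $m$, with the unique solution
\begin{equation}\label{eq:M}
c=\frac{r_1-r_0}{G_1(\varepsilon,z)-G_0(\varepsilon,z)},\qquad
m=M(z):=r_0-c\,G_0(\varepsilon,z).
\end{equation}
By \eqref{eq:bounds}, $c$ lies between the positive constants $|r_1-r_0|/(1\pm\mu)$. Hence
\emph{the solutions of \eqref{eq:bellman} at subsidy $m$ correspond one-to-one to the numbers $z$
with $M(z)=m$.}

\paragraph{Step 3: Uniqueness gives monotonicity.}
The function $M$ is continuous, and $M(z)\to\mp\infty$ as $z\to\pm\infty$ by \eqref{eq:bounds}. So
$M$ is onto, and \eqref{eq:bellman} has a solution for every $m$. For $\beta<1$ it has at most one,
so $M$ is one-to-one and therefore decreasing. The sign $\varepsilon$ is the same for all
$\beta\in(0,1]$, and \eqref{eq:M} is continuous in $\beta$, so $M$ is non-increasing for $\beta=1$
as well.

By Lemma~\ref{lem}, the active branch minus the passive branch at $b$ has the sign of $z-z_b$, where
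\[
z_b=-\max\{\varepsilon(b-b^*),\,\rho\varepsilon(b-b^*)\}.
\]
Put $W(b)=M(z_b)$, a continuous and hence bounded function on $[0,1]$. Consider any solution, with
$m=M(z)$. If $m<W(b)$, then $z>z_b$ and the active action is strictly better. If $m>W(b)$, then
$z<z_b$ and the passive action is strictly better.

Thus, for every value of $\varepsilon$,
\[
\{b\in\mathcal B: W(b)<m\}\subseteq\mathcal B^*(m)\subseteq\{b\in\mathcal B: W(b)\le m\}.
\]
Since $W$ is bounded, the arm is indexable. This proves Theorem~\ref{thm:main}. \qed

\section{Proof of Threshold Optimality}\label{app:threshold}

By Lemma~\ref{lem}, the better action at $b$ is given by the sign of $\theta+\max\{y,\rho y\}$,
where $y=s(b-b^*)$. By Step~2, $s$ has the sign of $\beta(\mu-\lambda)$. If $s<0$, this continuous
expression is strictly decreasing in $b$, which gives a forward threshold. If $s>0$, it is strictly
increasing, which gives a reverse threshold. In neither case can an optimal policy be active at a
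belief lying between two passive ones. If $s=0$, the expression is the constant $r_0-m$. A constant
policy, which is of both threshold types, is then optimal, and it is the only optimal policy unless
$m=r_0=r_1$. This proves Theorem~\ref{thm:threshold} and the claim about dual thresholds. \qed

\section{The Average Reward Criterion}\label{app:avg}

This appendix is not used in the proofs above. It relates $\Pi^*_m$, for $\beta=1$, to the long-run
average reward.

Let $(g,V)$ solve \eqref{eq:bellman}, and let $\pi$ be any policy. Let $L(b)\ge0$ be the amount by
which the branch that $\pi$ chooses at $b$ falls short of the maximum. Summing \eqref{eq:bellman}
along the beliefs $b_0,b_1,\dots$ visited by $\pi$ shows that its expected reward per round over
$n$ rounds, subsidy included, is
\[
g-\frac1n\sum_{t=0}^{n-1}\mathbb E\,L(b_t)+\frac{V(b_0)-\mathbb E\,V(b_n)}{n}.
\]
So $g$ is the largest possible average reward, and every policy in $\Pi^*_m$ attains it.
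Conversely, a policy that attains $g$ has $L(b)=0$ at each belief that it occupies with positive
frequency. By Theorem~\ref{thm:main}, it is active at such a belief if $W(b)>m$ and passive if
$W(b)<m$.

The policy that acts exactly on $\{b:W(b)>m\}$ belongs to $\Pi^*_m$. This is clear if
$\varepsilon=0$. Otherwise take the least $z$ with $M(z)=m$, for which $z>z_b$ holds exactly when
$W(b)>m$. These policies therefore form a nested family of average reward maximizers. By continuity
of \eqref{eq:M}, the index $W$ is also the limit of the discounted indices as $\beta\to1$.

One cannot instead let $\Pi^*_m$ in Definition~\ref{def:index} contain every policy that attains
$g$, because the average ignores actions taken finitely often. For large $m$, never acting attains
$g$. Consider the policy that acts only at the belief $a_1$. Each of its actions leads to $a_0$ with
probability $1-a_1>0$, and the chain from $a_0$ stays below $a_1$. So this policy almost surely acts
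finitely often, and it attains $g$ too. Under that reading $a_1\notin\mathcal B^*(m)$ for all large
$m$, and no arm would be indexable. Gast, Gaujal and Khun~\cite{ggk} discuss this ambiguity for
general finite arms.

\end{document}
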